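# Projected Gradient Descent Attains the Minimax Rate for Signal Recovery under an Unknown Increasing Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a structured unit vector can be recovered from $n$ Gaussian measurements that pass through an unknown strictly increasing function. Suppose that the signal set has dimension $k$ and that Gaussian noise of level $\sigma$ enters before the link. For $n\gtrsim k$, we show that a projected gradient descent (PGD) algorithm converges linearly to an error of order
$$\frac{k}{n^2}+\frac{\sqrt{\sigma k}}{n}+\sigma\sqrt{\frac kn}.$$
The guarantee covers unstructured, sparse and generative priors, and the algorithm runs in polynomial time for the first two. For these two we prove that the rate is minimax optimal up to an absolute constant. In particular, the optimal noiseless error is $k/n^2$, compared with $\sqrt{k/n}$ for the generalized Lasso and $k/n$ for one-bit decoding. Up to a logarithmic factor, the noiseless rate also holds uniformly over signals, and consistent reconstruction attains it for isotropic log-concave sensing vectors.

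## I. Introduction

Recovery of a structured vector from a few linear measurements is a central problem of high-dimensional estimation. Often, however, measurements are reported on an uncalibrated scale. A sensor may have an unknown response curve, or a user may only rank a list of items. The standard model for this situation is the monotone single index model
$$y_i=f\big(\langle \mathbf a_i,\mathbf x^*\rangle+\sigma\xi_i\big),\qquad i=1,\dots,n, \tag{1}$$
where $\mathbf x^*\in\mathbb R^p$ is a unit vector near a known set $\mathcal K$, the $\xi_i$ are noise variables, and the link $f$ is strictly increasing and otherwise unknown.

If $f$ were known, inverting it would give error $\sigma\sqrt{k/n}$, where $k$ measures the dimension of $\mathcal K$. For unknown $f$, the usual guarantee is $\sqrt{k/n}$, and it does not improve as $\sigma\to0$. This leaves open the cost of not knowing the link when the noise is small.

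Simulations suggest that much better accuracy is possible. Nguyen, Goyal and Varshney [1] decoded the ordering of noiseless measurements in fixed dimension and observed a mean squared error of order $n^{-4}$. To our knowledge, no decoder has been proved to achieve this decay.

In this paper, we show that the optimal error is
$$\varepsilon_k:=\frac{k}{n^2}+\frac{\sqrt{\sigma k}}{n}+\sigma\sqrt{\frac kn}, \tag{2}$$
and that one sort followed by $O(\log n)$ projected gradient steps attains it.

### A. Related Work

We discuss estimation under an unknown link first, and then estimation from signs and orderings.

**Unknown links:** The generalized Lasso and the projected linear estimator treat the nonlinear part of $f$ as noise and achieve error $\sqrt{k/n}$ [2], [3]. PGD achieves the same rate [4], including for Lipschitz generative priors [5], and recent work gives versions that are uniform over signals [6].

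For monotone links in fixed dimension, rank correlation and score estimators are $\sqrt n$-consistent [7]–[9]. An $n^{-1/3}$ rate, up to logarithms, is known for sparse signals under weak design assumptions [10]. Methods that use thin level sets of the response can improve on $n^{-1/2}$ at low noise [11], [12], but we know of no guarantee for them below order $1/n$.

**Signs and orderings:** From $n$ independent noiseless signs, the optimal error is $k/n$ up to logarithms [13], and projected gradient methods attain it [14], [15]. The dependence on the noise level is studied in [16], [17]. The first two terms of (2) are what those results would suggest for $n^2$ independent signs. They do not apply here, since all $\binom n2$ comparisons come from the same $n$ sensing vectors.

Boufounos [18] proposed recovering sparse signals from the ordering of distorted measurements. Counting the possible orderings [19] shows that, in fixed dimension, a decoder that uses only the ordering cannot beat $n^{-2}$.

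### B. Contributions

- We give a PGD algorithm with error $O(\varepsilon_k)$ (Theorem 1). For $\sigma\le1/4$ it needs no knowledge of $\sigma$ or $f$, and for larger $\sigma$ its initial vector suffices. It tolerates representation error and small adversarial perturbations.
- We prove a lower bound for all estimators, including those that use the values of the $y_i$ (Theorem 2). This determines the minimax rate for sparse and unstructured signals at every noise level, with no logarithmic gap (Corollary 1).
- For $\sigma=0$, we prove guarantees that hold for all signals simultaneously and for non-Gaussian sensing vectors (Theorem 3).

**Remark 1.** Several ingredients come from earlier work. Pairing observations with adjacent responses appears in sliced inverse regression [20], and the one-sided quadratic loss in one-bit sensing [21]. Our contraction argument combines a projection inequality with a uniform bound on the nonlinear remainder, as in [4], [5]. What we add is a step size that adapts to the number of misordered pairs, together with a remainder bound that scales with this number. The lower bound uses Gaussian strong data processing, as in [22], and a Ramsey argument of the kind introduced for comparison algorithms in [23].

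### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{p-1}$ for the unit sphere, and $\Phi$ for the standard normal distribution function. The matrix $\mathbf A$ has rows $\mathbf a_i^T$. The smallest size of an $\eta$-net contained in a set $S$ is $N(S,\eta)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries

Throughout, $\mathcal K\subseteq\mathbb S^{p-1}$ is nonempty and compact. A projection $\mathcal P_{\mathcal K}(\mathbf v)$ is any maximizer of $\langle\mathbf v,\cdot\rangle$ over $\mathcal K$. Define
$$\mathcal D=\left\{\frac{\mathbf w-\mathbf w'}{\max\{\|\mathbf w-\mathbf w'\|,\,n^{-2}\}}:\mathbf w,\mathbf w'\in\mathcal K\right\},\qquad \|\mathbf h\|_{\mathcal D}=\sup_{\mathbf v\in\mathcal D}\langle\mathbf h,\mathbf v\rangle .$$
This is a seminorm, and $\|\mathbf h\|_{\mathcal D}\le\|\mathbf h\|$.

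**Definition 1.** For $k\ge1$, the set $\mathcal K$ has *dimension at most $k$* if $\log N(\mathcal D,\eta)\le k\log(e/\eta)$ for all $\eta\in(0,1]$.

**Lemma 1.** *One may take:*

1. *$k=Cs\log(ep/s)$ for the set of $s$-sparse unit vectors, and hence $k=Cp$ for the sphere;*
2. *$k=2d\log(e+4LRn^2)$ for the range of an $L$-Lipschitz generative model that maps the ball of radius $R$ in $\mathbb R^d$ into $\mathbb S^{p-1}$.*

*Proof.* In the first case, $\mathcal D$ lies in a union of $\binom p{s'}$ unit balls of dimension $s'=\min\{2s,p\}$, and the volumetric bound applies. In the second case, the map $\mathbf v\mapsto\mathbf v/\max\{\|\mathbf v\|,n^{-2}\}$ is $n^2$-Lipschitz. Hence $N(\mathcal D,\eta)\le N(\mathcal K,\eta/(2n^2))^2\le(1+4LRn^2/\eta)^{2d}$. ∎

## III. PGD for Gaussian Sensing Vectors

The setting of this section is as follows.

- The set $\mathcal K$ has dimension at most $k$. The signal $\mathbf x^*$ is a fixed unit vector, with representation error $\varrho=\min_{\mathbf w\in\mathcal K}\|\mathbf w-\mathbf x^*\|$.
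- The $\mathbf a_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $\xi_i\sim\mathcal N(0,1)$ are all independent.
- We observe $y_i=f(\langle\mathbf a_i,\mathbf x^*\rangle+\sigma\xi_i+e_i)$. The perturbations $e_i$ may depend on all other variables, subject to $|e_i|\le\tau:=k/n^2$.

Choose a permutation $\pi$ with $y_{\pi(1)}\le\dots\le y_{\pi(n)}$, and put $m=\lfloor n/2\rfloor$. We form differences of adjacent sensing vectors and record which pairs a candidate $\mathbf w$ misorders:
$$\mathbf z_i=\frac{\mathbf a_{\pi(2i)}-\mathbf a_{\pi(2i-1)}}{\sqrt2}\quad(i\le m),\qquad V(\mathbf w)=\{i:\langle\mathbf z_i,\mathbf w\rangle<0\}.$$
The algorithm is PGD on the loss $\frac12\sum_{i\in V(\mathbf w)}\langle\mathbf z_i,\mathbf w\rangle^2$.

> **Algorithm 1 (PGD-Rank).**
>
> **Input:** $\mathbf A$, $\mathbf y$, $k$, and the number of iterations.
>
> **Procedure:** Set $\mathbf x^{(0)}=\mathcal P_{\mathcal K}\big(\sum_{j\le m}(\mathbf a_{\pi(n+1-j)}-\mathbf a_{\pi(j)})\big)$, and iterate
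> $$\mathbf x^{(t+1)}=\mathcal P_{\mathcal K}\Bigg(\mathbf x^{(t)}-\frac{\sum_{i\in V(\mathbf x^{(t)})}\langle\mathbf z_i,\mathbf x^{(t)}\rangle\,\mathbf z_i}{\max\{|V(\mathbf x^{(t)})|,\,k\}}\Bigg). \tag{3}$$

The step size has a simple explanation. In the directions orthogonal to $\mathbf x^*$, Gaussian integration by parts shows that the expected gradient equals the current error multiplied by the expected number of misordered pairs. Dividing by the observed number removes this unknown factor. Without noise, an error $r\le1/n$ misorders about $n^2r$ pairs, so progress continues until $n^2r$ is of order $k$.

**Remark 2.** For sparse vectors, the projection keeps the $s$ entries of largest magnitude and normalizes, so one iteration costs $O(np)$ operations. For generative priors, we assume access to exact projections, as in [5].

**Theorem 1.** *Suppose that $n\ge Ck$. With probability at least $1-Ce^{-k}$, the following holds for all strictly increasing $f$ and all admissible perturbations. The initial vector satisfies*
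$$\|\mathbf x^{(0)}-\mathbf x^*\|\le\varrho+C(1+\sigma)\sqrt{k/n}. \tag{4}$$
*If $\sigma\le1/4$, then for every $t\ge0$,*
$$\|\mathbf x^{(t)}-\mathbf x^*\|\le2^{-t}+C(\varepsilon_k+\varrho). \tag{5}$$

The proof is in Appendix A. After $\lceil2\log_2n\rceil$ iterations, the first term of (5) is at most $\varepsilon_k$. Any upper bound on the dimension may be used as $k$, which trades accuracy for confidence and robustness.

When $\sigma=\varrho=0$, error $\eta$ is reached with $O(k+\sqrt{k/\eta})$ measurements. The corresponding numbers are $k/\eta^2$ for [2]–[5] and, up to logarithms, $k/\eta$ for one-bit decoding.

## IV. Lower Bound for Arbitrary Estimators

We keep the Gaussian assumptions and set $e_i=0$. An estimator may now be any measurable function of $(\mathbf A,\mathbf y)$, and it may depend on $\sigma$.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge2$, $\sigma\ge0$ and $N\ge16$. Let $\mathbf v_1,\dots,\mathbf v_N$ be unit vectors with pairwise distances at least $1/2$, all orthogonal to a unit vector $\mathbf x_0$. Put*
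$$r=c_0\min\{1,\varepsilon_{\log N}\},\qquad \mathbf x_\ell=\frac{\mathbf x_0+r\mathbf v_\ell}{\sqrt{1+r^2}}\quad(1\le\ell\le N).$$
*For every estimator $\hat{\mathbf x}$, there are $\mathbf x^*\in\{\mathbf x_1,\dots,\mathbf x_N\}$ and a strictly increasing $f$ such that $\|\hat{\mathbf x}-\mathbf x^*\|\ge r/6$ with probability at least $1/3$.*

The proof is in Appendix B. Define the minimax error $\mathcal R(\mathcal K)$ as the infimum of all $\eta$ for which some estimator has error at most $\eta$ with probability at least $3/4$, for every $\mathbf x^*\in\mathcal K$ and every strictly increasing $f$.

**Corollary 1.** *Let $\mathcal K$ be the set of $s$-sparse unit vectors, where $4\le s\le p$, and let $k=s\log(ep/s)$. For all $n\ge Ck$ and $\sigma\ge0$,*
$$c\min\{1,\varepsilon_k\}\le\mathcal R(\mathcal K)\le C\min\{1,\varepsilon_k\},$$
*and the upper bound is attained in polynomial time.*

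*Proof.* For the upper bound, apply Theorem 1 with a large constant multiple of $k$. Use (5) if $\sigma\le1/4$ and (4) otherwise.

For the lower bound, let $\mathbf x_0$ be the first coordinate vector. We need $N\ge\max\{16,e^{ck}\}$ separated $(s-1)$-sparse unit vectors on the remaining coordinates. If $p\ge64s$, take the normalized indicators of the sets in [24, Lemma 10.12]. There are at least $(p/(4s))^{(s-1)/2}$ such sets of size $s-1$, and any two share fewer than half of their elements.

Otherwise, take a largest $1/2$-separated subset of $\mathbb S^{s-2}$. Comparing the areas of caps shows that it has at least $e^{cs}$ points. It also has at least $16$ points, since this already holds on $\mathbb S^2$. ∎

The rate has three regimes:

| Noise level | Dominant term of $\varepsilon_k$ |
|---|---|
| $\sigma\le k/n^2$ | $k/n^2$ |
| $k/n^2\le\sigma\le1/n$ | $\sqrt{\sigma k}/n$ |
| $\sigma\ge1/n$ | $\sigma\sqrt{k/n}$ |

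Thus the known-link rate $\sigma\sqrt{k/n}$ remains achievable without knowing the link exactly when $\sigma\gtrsim1/n$.

**Remark 3.** Theorem 2 also applies to generative priors. Suppose that $LR\ge32$ and $p\ge Cd\log(LR)$. Choose $N=\lceil(LR/2)^d\rceil$ latent points at pairwise distance at least $2/L$, and map them to the vectors $r\mathbf v_\ell$. Extend this map into $\mathbf x_0^\perp$ by Kirszbraun's theorem, add $\mathbf x_0$, and normalize. The result is an $L$-Lipschitz model whose range contains every $\mathbf x_\ell$. When $LR\ge n^{c}$, the lower bound matches Lemma 1 and Theorem 1.

## V. Uniform Recovery and General Sensing Vectors

In this section $\sigma=0$ and $e_i=0$. Put
$$\bar k=\max\big\{\log n,\ \log N(\mathcal K,\,n^{-3}p^{-1/2})\big\}.$$
For sparse vectors, $\bar k=O(s\log(np))$. We call a random vector $\mathbf a$ *$\kappa$-regular*, for $\kappa\in(0,1)$, if:

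- $\mathbb E\|\mathbf a\|^2\le p$;
- for every orthonormal pair $\mathbf u,\mathbf v$, the pair $(\langle\mathbf a,\mathbf u\rangle,\langle\mathbf a,\mathbf v\rangle)$ has a density that is at least $\kappa$ on $[-\kappa,\kappa]^2$.

With an absolute $\kappa$, this covers every isotropic log-concave distribution [25] and the uniform distribution on $\sqrt p\,\mathbb S^{p-1}$ for $p\ge3$.

**Theorem 3.**

*(i) Let the $\mathbf a_i$ be i.i.d. standard Gaussian. Suppose that $\mathcal K$ has dimension at most $k$, with $k\ge2\bar k$ and $n\ge Ck$. With probability at least $1-C/n$, Algorithm 1 satisfies $\|\mathbf x^{(t)}-\mathbf x^*\|\le2^{-t}+Ck/n^2$ simultaneously for all $\mathbf x^*\in\mathcal K$, all strictly increasing $f$ and all $t$.*

*(ii) Let the $\mathbf a_i$ be i.i.d. and $\kappa$-regular, and let $n\ge C_\kappa\bar k$, where $C_\kappa$ depends only on $\kappa$. With probability at least $1-3/n$, all $\mathbf x,\mathbf w\in\mathcal K$ for which $\mathbf A\mathbf x$ and $\mathbf A\mathbf w$ are sorted by a common permutation satisfy $\|\mathbf x-\mathbf w\|\le C_\kappa\bar k/n^2$.*

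The proof is in Appendix C. When $\mathcal K$ is the sphere, a consistent vector is found by solving the linear inequalities $\langle\mathbf a_{\pi(j+1)}-\mathbf a_{\pi(j)},\mathbf w\rangle\ge1$ and normalizing. By (ii), its error is $O(p\log n/n^2)$.

## VI. Conclusion

We have determined the minimax error for sparse and unstructured signals under an unknown increasing link, and shown that PGD on adjacent pairs attains it. In particular, the squared error of order $n^{-4}$ observed in [1] is achievable with high probability and cannot be improved. The sharp results assume Gaussian sensing vectors and Gaussian noise before the link. We do not treat other noise models, or efficient sparse recovery with non-Gaussian sensing vectors.

## Appendix A: Proof of Theorem 1 (PGD for Gaussian Sensing Vectors)

### A. Auxiliary Results for Theorem 1

**Lemma 2.** *If $\lambda>0$ and $\mathbf w^+=\mathcal P_{\mathcal K}(\lambda\mathbf x^*+\mathbf h)$, then*
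$$\|\mathbf w^+-\mathbf x^*\|\le\varrho+n^{-2}+2\|\mathbf h\|_{\mathcal D}/\lambda .$$

*Proof.* Let $\bar{\mathbf x}\in\mathcal K$ be closest to $\mathbf x^*$, and put $\delta=\|\mathbf w^+-\mathbf x^*\|$. The claim is immediate if $\|\mathbf w^+-\bar{\mathbf x}\|\le n^{-2}$. Otherwise, optimality of $\mathbf w^+$ gives
$$\tfrac\lambda2(\delta^2-\varrho^2)=\lambda\langle\mathbf x^*,\bar{\mathbf x}-\mathbf w^+\rangle\le\langle\mathbf h,\mathbf w^+-\bar{\mathbf x}\rangle\le\|\mathbf h\|_{\mathcal D}(\delta+\varrho).$$
Divide by $\lambda(\delta+\varrho)/2$. ∎

Call a set *$k$-small* if it lies in the centered ball of radius $2$ and $\log N(\cdot,\eta)\le Ck\log(e/\eta)$ for $\eta\in(0,1]$. By Dudley's bound, such a set has Gaussian width $O(\sqrt k)$. Chevet's inequality and Gaussian concentration therefore give the following standard fact (see [26]).

**Lemma 3.** *Let $(\mathbf g_j)_{j\in J}$ be i.i.d. centered Gaussian vectors with covariance at most $\mathbf I$. If $T$ is $k$-small and $u\ge k$, then with probability at least $1-e^{-u}$,*
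$$\sup_{\mathbf v\in T}\sum_{j\in J}\langle\mathbf g_j,\mathbf v\rangle^2\le C(|J|+u).$$

The next bound depends on the effective number $M$ of nonzero summands, which can be far smaller than $m$.

**Lemma 4.** *Let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_m$ be i.i.d. centered Gaussian vectors with covariance at most $\mathbf I$. Let $d_i\ge0$ satisfy $\sum_ie^{-d_i}\le2M$, and let $\varphi$ be $1$-Lipschitz and zero on $[1,\infty)$. Define either*
$$X_i(\mathbf b,\mathbf v)=\varphi(d_i+\langle\boldsymbol\gamma_i,\mathbf b\rangle)\langle\boldsymbol\gamma_i,\mathbf v\rangle\qquad\text{or}\qquad X_i(\mathbf b,\mathbf v)=\varphi(d_i+\langle\boldsymbol\gamma_i,\mathbf b\rangle).$$
*If $B,T$ are $k$-small and $u\ge k$, then with probability at least $1-e^{-u}$,*
$$\sup_{\mathbf b\in B,\,\mathbf v\in T}\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le C(\sqrt{Mu}+u).$$

*Proof.* We have $|\varphi(d_i+y)|\le(1+|y|)\mathbf 1\{|y|\ge d_i-1\}$. For the first choice of $X_i$, the increment between $(\mathbf b,\mathbf v)$ and $(\mathbf b',\mathbf v')$ is therefore bounded in absolute value by
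$$\Big[|\langle\boldsymbol\gamma_i,\mathbf b-\mathbf b'\rangle|\,|\langle\boldsymbol\gamma_i,\mathbf v\rangle|+(1+|\langle\boldsymbol\gamma_i,\mathbf b'\rangle|)\,|\langle\boldsymbol\gamma_i,\mathbf v-\mathbf v'\rangle|\Big]\mathbf 1_{F_i},$$
where $F_i=\{\max(|\langle\boldsymbol\gamma_i,\mathbf b\rangle|,|\langle\boldsymbol\gamma_i,\mathbf b'\rangle|)\ge d_i-1\}$. For the second choice, the bracket is replaced by $|\langle\boldsymbol\gamma_i,\mathbf b-\mathbf b'\rangle|$.

Put $\delta=\|\mathbf b-\mathbf b'\|+\|\mathbf v-\mathbf v'\|$. For each integer $l\ge2$, the bracket has $L^{2l}$ norm at most $Cl\delta$. Also $\mathbb P(F_i)\le Ce^{-2d_i}$. By Cauchy–Schwarz,
$$\sum_i\mathbb E|X_i(\mathbf b,\mathbf v)-X_i(\mathbf b',\mathbf v')|^l\le l!\,(C\delta)^lM.$$
Bernstein's inequality [27, Theorem 2.10] now bounds the centered sum of increments by $C\delta(\sqrt{Mu'}+u')$ with probability at least $1-2e^{-u'}$, for any $u'>0$. The same argument, with $\delta=1$, bounds the centered sum at a single point.

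For $j\ge0$, take a $2^{-j}$-net of $B\times T$ of log-cardinality at most $Ck(j+1)$. Use the single-point bound on the coarsest net. Use the increment bound on the link from each point of the $j$th net to its nearest point in the preceding net. With $u'=C(j+1)u$, all these bounds hold together with probability at least $1-e^{-u}$. By continuity, the supremum is then at most $C\sum_{j\ge0}2^{-j}(j+1)(\sqrt{Mu}+u)$. ∎

We now describe the sorted sample. Identify $\mathbf v\in\mathbb R^p$ with $(\mathbf v,0)\in\mathbb R^{p+1}$, and set
$$\boldsymbol\theta=\frac{(\mathbf x^*,\sigma)}{\sqrt{1+\sigma^2}},\qquad\mathbf P=\mathbf I-\boldsymbol\theta\boldsymbol\theta^T,\qquad(\mathbf a_j,\xi_j)=q_j\boldsymbol\theta+\mathbf g_j\ \text{ with }\ \mathbf g_j\perp\boldsymbol\theta .$$
Relabel the sample so that $q_1<\dots<q_n$. The $\mathbf g_j$ remain i.i.d. $\mathcal N(\mathbf 0,\mathbf P)$ and independent of $\mathbf q$. The observed permutation $\pi$ sorts numbers $q_j+e_j'$ with $|e_j'|\le\tau$. Define
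$$\Delta_i^\pi=\frac{q_{\pi(2i)}-q_{\pi(2i-1)}}{\sqrt2},\qquad\boldsymbol\gamma_i^\pi=\frac{\mathbf g_{\pi(2i)}-\mathbf g_{\pi(2i-1)}}{\sqrt2}.$$
Then $\mathbf z_i$ consists of the first $p$ coordinates of $\Delta_i^\pi\boldsymbol\theta+\boldsymbol\gamma_i^\pi$. We drop the superscript when $\pi$ is the identity. In that case $\Delta_i\ge0$, and the $\boldsymbol\gamma_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf P)$ given $\mathbf q$.

Call $j$ *fragile* if $q_j$ is within $2\tau$ of a neighbor. Every admissible $\pi$ fixes all other indices. Let $I$ be the set of $i\le m$ for which $2i-1$ or $2i$ is fragile. Let $J$ consist of all fragile indices and all indices in these pairs. Both sets depend only on $\mathbf q$. Pairs outside $I$ are unaffected by $\pi$, and
$$\Delta_i^\pi\ge-2\tau,\qquad\sum_{i\in I}\langle\boldsymbol\gamma_i^\pi,\mathbf v\rangle^2\le\sum_{j\in J}\langle\mathbf g_j,\mathbf v\rangle^2\quad\text{for all }\mathbf v. \tag{6}$$

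**Lemma 5.** *Let $n\ge Ck$. There is an event $\Omega$, independent of the $\mathbf g_j$ and of probability at least $1-Ce^{-k}$, on which $|I|,|J|\le Ck$ and each of $(-\infty,-1]$ and $[1,\infty)$ contains at least $n/10$ of the $q_j$.*

*Moreover, fix $\omega>0$ and let $M=n\min\{1,n\omega\}$. On $\Omega$, outside an event of probability $2e^{-cM}$,*
$$\sum_ie^{-\Delta_i/\omega}\le2M,\qquad|\{i:\Delta_i\le\omega\}|\ge cM. \tag{7}$$

*Proof.* Represent the order statistics as $\Phi(q_j)=(E_0+\dots+E_{j-1})/S$, where $S=E_0+\dots+E_n$ and the $E_j$ are i.i.d. standard exponential. With probability $1-Ce^{-cn}$, we have $n/2\le S\le2n$. Since $1/10<\Phi(-1)<1/4$, with the same probability the two tail counts are as claimed and $|q_j|\le1$ for $n/4\le j\le3n/4$. The bounds on the normal density then give
$$q_{j+1}-q_j\ge E_j/n\ \ \text{for all }j,\qquad q_{j+1}-q_j\le9E_j/n\ \ \text{for }n/4\le j\le3n/4-1 .$$

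The number of $1\le j<n$ with $E_j\le2n\tau$ is binomial with mean at most $2k$. It is therefore at most $6k$ with probability at least $1-e^{-k}$, which bounds $|I|$ and $|J|$. Let $\Omega$ be the intersection of these events.

On $\Omega$, the sum in (7) is at most $\sum_i\exp(-E_{2i-1}/(2n\omega))$. These terms are independent, lie in $[0,1]$, and have total mean $m\cdot2n\omega/(1+2n\omega)\le M$. Also, at least $n/5$ odd indices $j$ lie in the middle range. Each independently satisfies $E_j\le n\omega/9$ with probability at least $c\min\{1,n\omega\}$. Both parts of (7) follow from Chernoff bounds. ∎

The last auxiliary result describes the gradient at one distance scale. For a unit vector $\mathbf w\in\mathbb R^p$, write
$$\nu=\nu(\mathbf w)=1-\frac{\langle\mathbf w,\mathbf x^*\rangle}{1+\sigma^2}=\frac{\sigma^2+\|\mathbf w-\mathbf x^*\|^2/2}{1+\sigma^2}.$$

**Lemma 6.** *Let $\sigma\le1/4$ and $\tau\le r\le1/4$. Put $\omega=r+\sigma$ and $M=n\min\{1,n\omega\}$, and let $k\le u\le M$. On $\Omega$, outside an event of probability $C(e^{-u}+e^{-cM})$, the following holds for all admissible $\pi$ and all $\mathbf w\in\mathcal K$ with $\|\mathbf w-\mathbf x^*\|\le r$. We can write*
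$$\sum_{i\in V(\mathbf w)}\langle\mathbf z_i,\mathbf w\rangle\mathbf z_i=(\beta+\mu\nu)\mathbf x^*+\mu(\mathbf w-\mathbf x^*)+\mathbf h, \tag{8}$$
*where*
$$\beta\le C\tau u,\qquad0\le\mu\le CM,\qquad\|\mathbf h\|_{\mathcal D}\le C\omega\sqrt{Mu}. \tag{9}$$
*If in addition $\nu\ge\omega^2/16$, then*
$$\mu\ge cM,\qquad\big||V(\mathbf w)|-\mu\big|\le CM(u/M)^{1/4}. \tag{10}$$

*Proof.* Condition on $\mathbf q$, and assume that $\Omega$ and (7) hold.

*Rescaling.* Since $\|\mathbf w-\boldsymbol\theta\|\le\omega\le1/2$, we have $\alpha:=\langle\mathbf w,\boldsymbol\theta\rangle\in[7/8,1]$ and $\|\mathbf P\mathbf w\|\le\omega$. Put $\mathbf b=\mathbf P\mathbf w/(\alpha\omega)$ and $d_i=\Delta_i/\omega$. When $\pi$ is the identity,
$$\langle\mathbf z_i,\mathbf w\rangle=\alpha\omega\,(d_i+\langle\boldsymbol\gamma_i,\mathbf b\rangle).$$

Let $B$ be the set of all such $\mathbf b$, and fix one admissible $\mathbf w_1$. Every admissible $\mathbf w$ lies in $\mathbf w_1+[0,2r]\cdot\mathcal D$, because $r\ge n^{-2}$. The map $\mathbf w\mapsto\mathbf b$ is $(2/\omega)$-Lipschitz on these vectors. Hence $B$ is $k$-small.

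*The unperturbed gradient.* Let $\psi(y)=\min\{y,0\}$ and
$$\mu=\sum_i\mathbb P(d_i+\langle\boldsymbol\gamma_i,\mathbf b\rangle<0)\le C\sum_ie^{-d_i}\le CM.$$
Define $\mathbf F^\pi=\sum_i\psi(\alpha\Delta_i^\pi+\langle\boldsymbol\gamma_i^\pi,\mathbf w\rangle)\boldsymbol\gamma_i^\pi$. Gaussian integration by parts gives $\mathbb E\mathbf F^{\rm id}=\mu\mathbf P\mathbf w$. Lemma 4, with $\varphi=\psi$ and $T=\mathcal D$, gives
$$\|\mathbf F^{\rm id}-\mu\mathbf P\mathbf w\|_{\mathcal D}\le C\omega\sqrt{Mu}$$
uniformly in $\mathbf w$.

*The perturbation.* Apply Lemma 3 to $J$ and $B\cup\mathcal D$. By (6) and $\tau\le\omega$, for every admissible $\pi$ and every $\mathbf v\in\mathcal D$,
$$\sum_{i\in I}\psi(\langle\mathbf z_i,\mathbf w\rangle)^2\le\sum_{i\in I}\big(2\tau+\omega|\langle\boldsymbol\gamma_i^\pi,\mathbf b\rangle|\big)^2\le C\omega^2u,\qquad\sum_{i\in I}\langle\boldsymbol\gamma_i^\pi,\mathbf v\rangle^2\le Cu.$$
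Cauchy–Schwarz, applied for both $\pi$ and the identity, yields $\|\mathbf F^\pi-\mathbf F^{\rm id}\|_{\mathcal D}\le C\omega u\le C\omega\sqrt{Mu}$.

Set $\beta=(1+\sigma^2)^{-1/2}\sum_i\psi(\langle\mathbf z_i,\mathbf w\rangle)\Delta_i^\pi$. Since $\psi\le0$, a summand is positive only if $\Delta_i^\pi<0$, which requires $i\in I$. Therefore $\beta\le2\tau\sqrt{|I|}\cdot C\omega\sqrt u\le C\tau u$.

The first $p$ coordinates of $\mathbf P\mathbf w$ equal $(\mathbf w-\mathbf x^*)+\nu\mathbf x^*$. Taking $\mathbf h$ to be the first $p$ coordinates of $\mathbf F^\pi-\mu\mathbf P\mathbf w$ proves (8) and (9).

*The number of misordered pairs.* We have $\|\mathbf P\mathbf w\|^2=1-\langle\mathbf w,\mathbf x^*\rangle^2/(1+\sigma^2)\ge\nu$. Thus $\nu\ge\omega^2/16$ implies $\|\mathbf b\|\ge1/4$. Each $i$ with $d_i\le1$ then contributes at least $\Phi(-4)$ to $\mu$, so $\mu\ge cM$ by (7).

Let $\eta=(u/M)^{1/4}\le1$. Bound $\mathbf 1\{y<0\}$ above and below by $[0,1]$-valued, $(1/\eta)$-Lipschitz functions that agree with it outside $[-\eta,\eta]$. Because $1/4\le\|\mathbf b\|\le2$,
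$$\mathbb P(|d_i+\langle\boldsymbol\gamma_i,\mathbf b\rangle|\le\eta)\le C\eta e^{-d_i}.$$
Apply Lemma 4 to $\eta$ times each bounding function. The unperturbed count then differs from $\mu$ by at most $C\eta M+C\sqrt{Mu}/\eta\le CM(u/M)^{1/4}$. The perturbation changes the count by at most $|I|\le Cu$. This proves (10). ∎

### B. Proof of Theorem 1

**Initialization.** The vector projected to obtain $\mathbf x^{(0)}$ consists of the first $p$ coordinates of $Q^\pi\boldsymbol\theta+\boldsymbol\Gamma^\pi$, where
$$Q^\pi=\sum_{j\le m}(q_{\pi(n+1-j)}-q_{\pi(j)}),\qquad\boldsymbol\Gamma^\pi=\sum_{j\le m}(\mathbf g_{\pi(n+1-j)}-\mathbf g_{\pi(j)}).$$
On $\Omega$, we have $Q^{\rm id}\ge n/5$. The permutation $\pi$ maximizes the corresponding sum for the perturbed values, so $Q^\pi\ge Q^{\rm id}-2n\tau\ge n/10$.

We apply Lemma 3 twice with $u=k$. For the single vector $\boldsymbol\Gamma^{\rm id}/\sqrt{2m}$, it gives $\|\boldsymbol\Gamma^{\rm id}\|_{\mathcal D}\le C\sqrt{nk}$. For the set $J$, it gives
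$$\|\boldsymbol\Gamma^\pi-\boldsymbol\Gamma^{\rm id}\|_{\mathcal D}\le2\sup_{\mathbf v\in\mathcal D}\sum_{j\in J}|\langle\mathbf g_j,\mathbf v\rangle|\le Ck.$$
Lemma 2 with $\lambda=Q^\pi/\sqrt{1+\sigma^2}$ proves (4).

**Choice of scales.** Assume now that $\sigma\le1/4$. We first fix a large absolute constant $\Lambda$, and then require $n/k$ to be large in terms of $\Lambda$. Until the final step, the constants $c,C$ do not depend on $\Lambda$. For each integer $j\ge0$ with $r_j:=2^j\Lambda\varepsilon_k\le1/4$, put
$$\omega_j=r_j+\sigma,\qquad M_j=n\min\{1,n\omega_j\},\qquad u_j=k+j.$$
Since $n^{-2}\le\varepsilon_k\le3\sqrt{k/n}$, this range includes $j=0$ and has $j\le2\log_2n$. We may therefore assume $u_j/n\le1/\Lambda$. Using also $u_j\le2^jk$, we obtain
$$\omega_j\sqrt{\frac{u_j}{M_j}}\le\omega_j\sqrt{\frac{u_j}n}+\frac{\sqrt{\omega_ju_j}}n\le r_j\sqrt{\frac{u_j}n}+\frac{\sqrt{r_ju_j}}n+2^{j/2}\varepsilon_k\le\frac{3r_j}{\sqrt\Lambda}. \tag{11}$$
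In particular, $u_j\le9M_j/\Lambda$. For large $\Lambda$, Lemma 6 thus holds at all these scales with probability at least $1-C\sum_je^{-k-j}\ge1-Ce^{-k}$.

**One iteration.** Let $\mathbf w\in\mathcal K$ satisfy $\|\mathbf w-\mathbf x^*\|\le1/8$. Choose the least $j\ge0$ with $\|\mathbf w-\mathbf x^*\|\le r_j$, and note that $r_j\le1/4$. Put $W=\max\{|V(\mathbf w)|,k\}$. By (8), the next iterate $\mathbf w^+$ is the projection of
$$\lambda\mathbf x^*+\Big(1-\frac\mu W\Big)(\mathbf w-\mathbf x^*)-\frac{\mathbf h}W,\qquad\lambda=1-\frac{\beta+\mu\nu}W.$$
Here $\beta/W\le Cu_j/n^2\le C/n$ and $\nu\le\omega_j^2\le1/4$. There are two cases.

*Case 1: $j\ge1$ or $\sigma\ge r_0$.* If $j\ge1$, then $\nu\ge\frac{16}{17}(\sigma^2+r_j^2/8)\ge\omega_j^2/16$. If $j=0$ and $\sigma\ge r_0$, then $\nu\ge\frac{16}{17}\sigma^2\ge\omega_0^2/16$. So (10) applies.

For large $\Lambda$, it follows that $|V(\mathbf w)|\ge cM_j\ge k$, and hence $W=|V(\mathbf w)|$. From (9)–(11),
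$$|1-\mu/W|\le C\Lambda^{-1/4},\qquad\|\mathbf h\|_{\mathcal D}/W\le C\Lambda^{-1/2}r_j,\qquad\lambda\ge1/2.$$
For large $\Lambda$, Lemma 2 gives $\|\mathbf w^+-\mathbf x^*\|\le\varrho+n^{-2}+r_j/4$. By the choice of $j$, we have $r_j/4\le\frac12\|\mathbf w-\mathbf x^*\|+\Lambda\varepsilon_k$.

*Case 2: $j=0$ and $\sigma<r_0$.* We may assume $\Lambda\sqrt{k/n}\le1/3$. Then (2) gives
$$r_0\le\frac{\Lambda k}{n^2}+\frac{\Lambda\sqrt{r_0k}}n+\frac{r_0}3\le\frac{2\Lambda^2k}{n^2}+\frac{2r_0}3 .$$
Thus $r_0\le6\Lambda^2k/n^2$, and $M_0\le2n^2r_0\le12\Lambda^2W$. By (9),
$$\mu/W\le C\Lambda^2,\qquad\|\mathbf h\|_{\mathcal D}/W\le C\Lambda^2r_0,\qquad\lambda\ge1-C/n-C\Lambda^2r_0^2\ge1/2.$$
Lemma 2 gives $\|\mathbf w^+-\mathbf x^*\|\le\varrho+C\Lambda^3\varepsilon_k$.

**Iterating the bound.** In both cases, for an absolute constant $C_1$,
$$\|\mathbf w^+-\mathbf x^*\|\le\tfrac12\|\mathbf w-\mathbf x^*\|+\varrho+C_1\varepsilon_k .$$
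If $\varrho+C_1\varepsilon_k>1/16$, then (5) holds trivially, because all errors are at most $2$. Otherwise, (4) places $\mathbf x^{(0)}$ within $1/8$ of $\mathbf x^*$, and the recursion keeps every iterate there. Summing the geometric series proves (5). ∎

## Appendix B: Proof of Theorem 2 (Lower Bound for Arbitrary Estimators)

Let $\ell$ be uniform on $\{1,\dots,N\}$, and set $\mathbf x^*=\mathbf x_\ell$. Let $\pi$ be the ordering of the latent values $\langle\mathbf a_i,\mathbf x_\ell\rangle+\sigma\xi_i$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\mathsf D$ for relative entropy.

### A. Auxiliary Results for Theorem 2

We use the entropy decay of the Ornstein–Uhlenbeck semigroup.

**Lemma 7** ([28, Chapter 5]). *Let $\mathbf Z$ and $\mathbf Z'\sim\mathcal N(\mathbf 0,\mathbf I_n)$ be independent, and let $\rho\in[0,1]$. Then*
$$\mathsf D\big(\rho\mathbf Z+\sqrt{1-\rho^2}\,\mathbf Z'\,\big\|\,\mathcal N(\mathbf 0,\mathbf I_n)\big)\le\rho^2\,\mathsf D\big(\mathbf Z\,\|\,\mathcal N(\mathbf 0,\mathbf I_n)\big).$$

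**Lemma 8.** *With the convention $1/0=\infty$,*
$$\mathsf I(\ell;\mathbf A,\pi)\le C\min\{n^2r,\ n^2r^2/\sigma,\ nr^2/\sigma^2\}.$$

*Proof.* Put $\mathbf b=\mathbf A\mathbf x_0$, $\mathbf U=\mathbf A\mathbf v_\ell$, $\sigma'=\sigma\sqrt{1+r^2}$ and $\omega=\sqrt{r^2+\sigma'^2}$. The vector $\mathbf Z=(r\mathbf U+\sigma'\boldsymbol\xi)/\omega$ is standard Gaussian and independent of $(\mathbf b,\ell)$. Moreover, $\pi$ is the ordering of $\mathbf b+\omega\mathbf Z$. Therefore $\mathsf H(\pi\mid\mathbf A)\le\mathsf H(\pi\mid\mathbf b)=\mathsf H(\pi\mid\mathbf b,\ell)$. Since $\ell$ is independent of $\mathbf A$,
$$\mathsf I(\ell;\mathbf A,\pi)=\mathsf H(\pi\mid\mathbf A)-\mathsf H(\pi\mid\mathbf b,\mathbf U,\ell)\le\mathsf I(\mathbf U;\pi\mid\mathbf b,\ell).$$

Given $(\mathbf b,\ell)$, the vectors $\mathbf U$ and $\mathbf Z$ are standard Gaussian with correlation $r/\omega$, and $\pi$ is a function of $\mathbf Z$. Data processing bounds the right-hand side by $\frac n2\log(1+r^2/\sigma'^2)\le nr^2/(2\sigma^2)$. Applying Lemma 7 to the conditional law of $\mathbf Z$ given $\pi$, and averaging, also gives
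$$\mathsf I(\mathbf U;\pi\mid\mathbf b,\ell)\le\frac{r^2}{\omega^2}\,\mathsf I(\mathbf Z;\pi\mid\mathbf b,\ell)=\frac{r^2}{\omega^2}\,\mathsf H(\pi\mid\mathbf b).$$

An ordering is determined by its pairwise comparisons. Let $h_2$ be the binary entropy function. By subadditivity of entropy,
$$\mathsf H(\pi\mid\mathbf b)\le\sum_{i<j}\mathbb E\,h_2\Big(\Phi\Big(\frac{b_i-b_j}{\sqrt2\,\omega}\Big)\Big)\le\binom n2\frac\omega{\sqrt{2\pi}}\int_{\mathbb R}h_2(\Phi(y))\,dy\le Cn^2\omega .$$
The information is thus at most $Cn^2r^2/\omega$, and $\omega\ge\max\{r,\sigma\}$. ∎

The next lemma shows that the values of the $y_i$ give no advantage against the worst link.

**Lemma 9.** *Suppose that every randomized test based on $(\mathbf A,\pi)$ identifies $\ell$ with probability at most $1/2$. Then, for every test $T$ based on $(\mathbf A,\mathbf y)$, there is a strictly increasing $f$ under which $T$ succeeds with probability at most $2/3$.*

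*Proof.* View $T$ as a function of $\mathbf A$, $\pi$ and the sorted responses. Let $\eta=1/18$. Partition $\mathbb R$ into $Q$ intervals, numbered from left to right, so that the latent values lie in distinct intervals with probability at least $1-\eta$. On that event, let $\mathbf o=(o_1<\dots<o_n)$ list the occupied intervals.

Let $\chi_o$ be an increasing bijection from the interior of interval $o$ onto $\mathbb R$. Let $S_1,\dots,S_Q$ be i.i.d. $\mathcal N(0,B^2)$, independent of everything else. For integers $j_1<\dots<j_Q$, define the random link
$$f(y)=j_o+\Phi(\chi_o(y)+S_o)\quad\text{on the interior of interval }o,$$
with value $j_o$ at its left endpoint. This function is strictly increasing.

Condition on $(\ell,\mathbf A,\boldsymbol\xi)$, with the latent values in distinct intervals. The $n$ arguments of $\Phi$ at the sorted latent values form a fixed shift of a vector $\mathbf S'\sim\mathcal N(\mathbf 0,B^2\mathbf I_n)$. Their total variation distance from $\mathbf S'$ tends to zero as $B\to\infty$. By dominated convergence, we can fix $B$ so that this distance is at most $\eta$ on average. The choice does not depend on the integers $j_o$.

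For each increasing $n$-tuple $\mathbf i$ of positive integers, let $T_{\mathbf i}$ be the test that runs $T$ on $\mathbf A$, $\pi$ and the artificial responses $(i_a+\Phi(S_a'))_{a\le n}$, with $\mathbf S'$ independent. Put
$$P(\mathbf i,\mathbf o)=\mathbb P(T_{\mathbf i}=\ell\text{ and the occupied intervals are }\mathbf o).$$
Since $T_{\mathbf i}$ uses only $(\mathbf A,\pi)$, we have $\sum_{\mathbf o}P(\mathbf i,\mathbf o)\le1/2$.

Color $\mathbf i$ by the vector $\big(\lfloor P(\mathbf i,\mathbf o)\binom Qn/\eta\rfloor\big)_{\mathbf o}$. There are finitely many colors. By Ramsey's theorem, there are $j_1<\dots<j_Q$ all of whose $n$-subsets have the same color. Use these integers to define $f$, and let $\mathbf i^0$ be one of their $n$-subsets. Averaged over $f$,
$$\mathbb P(T=\ell)\le2\eta+\sum_{\mathbf o}P\big((j_{o_1},\dots,j_{o_n}),\mathbf o\big)\le3\eta+\sum_{\mathbf o}P(\mathbf i^0,\mathbf o)\le\frac23 .$$
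Some realization of $f$ satisfies the same bound. ∎

### B. Proof of Theorem 2

The radius $r$ is at most $3c_0$ times the largest of the three terms of $\varepsilon_{\log N}$. The corresponding bound in Lemma 8 gives $\mathsf I(\ell;\mathbf A,\pi)\le Cc_0\log N$. For small $c_0$, this is at most $\frac14\log N$. By Fano's inequality, every test based on $(\mathbf A,\pi)$ succeeds with probability at most $\frac14+\frac{\log2}{\log N}\le\frac12$.

Apply Lemma 9 to the test that returns the index of the point $\mathbf x_\ell$ nearest to $\hat{\mathbf x}$. For some link and some $\ell$, this test fails with probability at least $1/3$. The points are at pairwise distance at least $r/(2\sqrt2)$, so failure implies $\|\hat{\mathbf x}-\mathbf x_\ell\|\ge r/(4\sqrt2)\ge r/6$. ∎

## Appendix C: Proof of Theorem 3 (Uniform Recovery and General Sensing Vectors)

Let $\mathcal K_0\subseteq\mathcal K$ be an $n^{-3}p^{-1/2}$-net of size at most $e^{\bar k}$. By Markov's inequality, $\max_i\|\mathbf a_i\|\le n\sqrt p$ with probability at least $1-1/n$. On this event, each $\mathbf x\in\mathcal K$ and its nearest net point $\mathbf x'$ satisfy
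$$\max_i|\langle\mathbf a_i,\mathbf x-\mathbf x'\rangle|\le n^{-2}. \tag{12}$$

**Part (i).** By (12), observations of $\mathbf x$ are admissibly perturbed observations of $\mathbf x'$. Apply Theorem 1 to every net point and use the triangle inequality. The total failure probability is at most $Ce^{\bar k-k}+1/n\le C/n$.

**Part (ii).** Constants may now depend on $\kappa$. Let $r=C_2\bar k/n^2$ with $C_2$ large. By the assumption on $n$, we may take $nr\le1$.

Fix net points with $\|\mathbf x'-\mathbf w'\|\ge r$. Write $\mathbf w'=\cos\phi\,\mathbf x'+\sin\phi\,\mathbf v$, where $\phi\in(0,\pi]$ and $\mathbf v\perp\mathbf x'$ is a unit vector. Plot each sample at $(\langle\mathbf a_i,\mathbf x'\rangle,\langle\mathbf a_i,\mathbf v\rangle)$. The square $[-\kappa,\kappa]^2$ contains at least $1/r$ disjoint vertical strips of width $\delta=\kappa r/4$.

Call a strip *good* if its right third contains a sample $\mathbf a_i$ of height at most $-\kappa/2$, and its left third contains a sample $\mathbf a_j$ of height at least $\kappa/2$. Such a pair satisfies
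$$\langle\mathbf a_i-\mathbf a_j,\mathbf x'\rangle\ge\delta/3,\qquad\langle\mathbf a_i-\mathbf a_j,\mathbf w'\rangle\le-\delta/3. \tag{13}$$
Indeed, if $\phi\le\pi/2$, then $\sin\phi\ge r/2$, so the second inner product is at most $\delta-\kappa r/2=-\delta$. Otherwise it is at most $-|\cos\phi|\,\delta/3-\kappa\sin\phi\le-\delta/3$.

Extend the sample to an infinite i.i.d. sequence, and use its first $n'$ terms, where $n'\sim\mathrm{Poisson}(n/2)$ is independent. Counts in disjoint regions are then independent. Each strip is good with probability at least $(1-e^{-cnr})^2\ge c(nr)^2$. Hence, for large $C_2$, the probability that no strip is good is at most $e^{-cn^2r}\le e^{-3\bar k}$.

A union bound over pairs of net points leaves failure probability at most $e^{-\bar k}\le1/n$. Also $\mathbb P(n'>n)\le e^{-cn}\le1/n$. Outside these events, every pair of net points at distance at least $r$ satisfies (13) for some $i,j\le n$.

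Finally, suppose that $\mathbf x,\mathbf w\in\mathcal K$ and $\|\mathbf x-\mathbf w\|>2r$. Their net points are at distance at least $r$. For large $C_2$ we have $\delta/3>2n^{-2}$, so (12) and (13) give
$$\langle\mathbf a_i-\mathbf a_j,\mathbf x\rangle>0>\langle\mathbf a_i-\mathbf a_j,\mathbf w\rangle .$$
Thus no permutation sorts both $\mathbf A\mathbf x$ and $\mathbf A\mathbf w$. ∎
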